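# The Price of Long Memory: Exact Last-Iterate Rates for Momentum Attacks with Decaying Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial attack maximizes a loss over a small box. Tao, Dai, Huang and Tao proposed MDCS-MI for this problem and proved an $O(1/\sqrt T)$ rate for the average of its iterates, assuming a concave loss and a geometrically vanishing momentum parameter. The attack, however, returns its last iterate. In this paper, we prove that in every fixed dimension the last iterate of the unmodified algorithm converges at rate $O(1/\sqrt T)$, with no $\log T$ factor. This holds for every momentum schedule bounded away from one, and it extends to quasi-concave losses. For constant momentum $\beta$, with memory $N=1/(1-\beta)$, we show that the worst-case error in every fixed dimension $d\ge5$ is exactly of order
$$\min\Big\{1,\ \frac N{\sqrt T}\log\Big(2+\min\Big\{N,\frac{\sqrt T}N\Big\}\Big)\Big\}.$$
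In particular, it tends to zero if and only if $N=o(\sqrt T)$.

## 1. Introduction

Gradient-based attacks search a neighborhood of a clean input for a point of large loss. A standard choice is MI-FGSM [1], which accumulates normalized gradients and follows the sign of the accumulated vector. Tao et al. [2] interpreted this sign as a coordinate-wise step-size that fails to decay. Following AMSGrad [3], they imposed monotonically decreasing coordinate-wise step-sizes (MDCS) and obtained MDCS-MI. Their main theorem states that the averaged iterate has error $O(1/\sqrt T)$ for a concave loss with bounded gradients, when $\alpha_t=\gamma/\sqrt t$ and $\beta_t=\beta\lambda^{t-1}$ with $\beta,\lambda\in(0,1)$.

This guarantee leaves three questions open. It does not concern the point that the attack outputs. It does not exclude a deterioration of the loss under further iterations. Finally, its momentum vanishes, so it does not tell us how much momentum the method can tolerate.

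Passing from the average to the last iterate is not automatic. Even the plain subgradient method loses a factor $\log T$ when the dimension may grow with $T$ [4, 5]. Beretta et al. [6] recently removed this factor in fixed dimension, by an argument that uses one fixed Euclidean metric and no momentum. MDCS-MI has momentum, and its metric depends on the trajectory. We show that a changing metric has a real cost, already in dimension five, and we determine that cost.

We make three contributions.

- We prove a stability theorem: continuing the attack after time $s$ never lowers the loss by more than $O(1/\sqrt s)$.
- We deduce an $O(1/\sqrt T)$ last-iterate rate under weaker hypotheses than those of [2]. It improves to $O(1/T)$ for smooth concave losses with a stationary maximizer.
- For constant momentum, we prove upper and lower bounds that match in the horizon, the momentum, the step-size and the perturbation budget.

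## 2. Related Work

We first fix the problem and recall the closest guarantees. With the clean input placed at the origin, the attack solves
$$\max_{x\in\mathbf Q}J(x),\qquad \mathbf Q=[-\epsilon,\epsilon]^d .$$
Let $x^*$ be a solution and $J^*=J(x^*)$. Put $u(x)=\nabla J(x)/\|\nabla J(x)\|_1$, with $u(x)=0$ when the gradient vanishes. MI-FGSM moves along the sign of $m_t=\beta m_{t-1}+u(x_t)$.

The vanishing momentum in [2] goes back to the analysis of AMSGrad [3]. Alacaoglu et al. [7] removed it from the regret bounds of Adam-type methods by a summation by parts. Regret bounds control averaged iterates. Our Lemma 5 uses a weighted form of their device.

For the projected subgradient method with constant step $\eta$ on a convex $L$-Lipschitz function, Beretta et al. [6] proved
$$f(x_T)-f^*\le\Big(d+\frac12\Big)L^2\eta+\frac{\|x_1-x^*\|_2^2}{2\eta T}.$$
An extension to steps of order $1/\sqrt t$ is reported in [6, Sec. 2]. Their proof selects the last visits to equally spaced objective levels and shows that these give pairwise obtuse vectors. We borrow this idea. Our vectors are only approximately obtuse, each in a different metric, so we need a different selection of points and a different count. Our lower bound also shares two features with theirs: a nearly flat waiting stage, and an ascent driven by nearly opposite gradients. Their stages consume new dimensions, whereas ours reuse the same coordinates.

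With constant momentum, Li et al. [8] proved an $\Omega(\log T/\sqrt T)$ last-iterate lower bound in growing dimension. Normalized gradients are known to handle quasi-convexity [9] and to adapt to Hölder smoothness [10]. For a $\mu$-Hölder gradient, Takezawa and Gorbunov [11] obtained the dimension-free last-iterate rate $O((\log^2T/T)^{(1+\mu)/2})$ for normalized gradient descent, and removed the logarithm with a schedule that depends on $T$. Their method has neither momentum nor coordinate-wise steps.

## 3. The Last Iterate of MDCS-MI

We now recall the algorithm and state our results. Maxima, absolute values and quotients of vectors are taken coordinate-wise.

> **Algorithm 1 (MDCS-MI [2]).** Set $x_1=0$, $m_0=0$, $v_0=\mathbf 1$ and $\alpha_t=\gamma/\sqrt t$. For $t\ge1$, let $u_t=u(x_t)$ and
> $$m_t=\beta_tm_{t-1}+u_t,\qquad v_t=\max\{v_{t-1},|m_t|\},\qquad x_{t+1}=\mathrm{Clip}_{\mathbf Q}\Big(x_t+\alpha_t\frac{m_t}{v_t}\Big).\tag{1}$$
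> Output $x_T$.

Our $m_t$ and $1/v_t$ are the $m_{t+1}$ and $d_t$ of [2]. Their weighted projection equals clipping, because $\mathbf Q$ is a box and the metric is diagonal.

Throughout, $0\le\beta_t\le\beta$, and we write
$$N=\frac1{1-\beta},\qquad \sigma_t=N\alpha_t,\qquad \Gamma=\min\{d+\log N,\ \log 2T\}\,(1+d\log N).$$
The letter $C$ denotes positive absolute constants. We need one assumption.

**Assumption 1.** There is $M>0$ such that, for all $x,y\in\mathbf Q$ with $J(y)>J(x)$,
$$J(y)-J(x)\le M\langle u(x),y-x\rangle .$$

This holds in the setting of [2], where $J$ is concave and $\|\nabla J\|_1\le M$ on $\mathbf Q$. It implies that $J$ is $M$-Lipschitz on $\mathbf Q$ for the norm $\|\cdot\|_\infty$.

**Theorem 2 (stability).** *Let Assumption 1 hold and let $\beta<1$. For all $1\le s\le T$,*
$$J(x_T)\ge J(x_s)-CM\Gamma\sigma_s .$$

For constant momentum, the rate is described by
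$$\mathcal R_T=\min\Big\{\epsilon,\ \frac{\epsilon^2}{\gamma\sqrt T}+\sigma_T\log\Big(2+\min\Big\{N,\frac\epsilon{\sigma_T}\Big\}\Big)\Big\},$$
with $\mathcal R_T=\epsilon$ when $\beta=1$.

**Theorem 3 (upper bound).** *Let Assumption 1 hold and let $T\ge1$.*

*(a) For every schedule with $0\le\beta_t\le\beta<1$,*
$$J^*-J(x_T)\le\frac{CMN}{\sqrt T}\Big(\frac{d\epsilon^2}\gamma+\gamma\Gamma\Big).$$

*(b) If $\beta_t\equiv\beta\in[0,1]$, then $J^*-J(x_T)\le Cd^2\log(2d)\,M\mathcal R_T$.*

**Theorem 4 (lower bound).** *Let $d\ge5$, $\beta_t\equiv\beta\in[0,1]$ and $\sqrt T\ge16\max\{\epsilon/\gamma,\gamma/\epsilon\}$. There is a concave $J\in C^\infty(\mathbb R^d)$ with $\|\nabla J\|_1\le M$ such that*
$$J^*-J(x_T)\ge M\mathcal R_T/C.$$

The proofs are in the Supplementary Material. We add some comments.

- Theorem 3(a) contains the rate of [2]. Their schedule is admissible, $\Gamma$ is bounded uniformly in $T$, and for concave $J$ Jensen's inequality transfers the rate to the average.
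- Fix $d\ge5$, $\epsilon$, $\gamma$ and $M$, and let the constant momentum depend on $T$. The worst-case error is $O(1/\sqrt T)$ exactly when $N$ stays bounded, and it vanishes exactly when $N=o(\sqrt T)$. For $1-\beta=T^{-a}$ with $0<a<1/2$, it is $\Theta(T^{a-1/2}\log T)$. For $\beta=1$, it is $\Theta(1)$.
- Concavity can be relaxed. Assumption 1 holds if $J$ is quasi-concave and $M$-Lipschitz for $\|\cdot\|_\infty$ on $3\mathbf Q$, and has a nonzero gradient at every non-optimal point of $\mathbf Q$.
- Suppose $J$ is concave on $\mathbb R^d$, its gradient is $\mu$-Hölder with $0<\mu\le1$, and $\nabla J(x^*)=0$. For fixed $d$ and $\beta<1$, the same algorithm gives $J^*-J(x_T)=O(T^{-(1+\mu)/2})$.

## 4. Conclusion

The point returned by MDCS-MI converges at the rate previously known for its average, and the momentum need not decay. For constant momentum, the worst-case error is determined up to factors that depend only on the dimension. The sharp dependence on $d$ remains open, and our constants are not optimized. The hard instances depend on $T$. All results concern the optimized loss and make no claim about transfer to other models.

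# Supplementary Material

## 5. Stability and Convergence Analysis

From (1) we have $\|m_t\|_1\le N$, $1\le v_{t,i}\le N$ and $\|x_{t+1}-x_t\|_\infty\le\alpha_t$. Write $\|x\|_H^2=x^\top Hx$.

Fix integers $s\le a\le e\le T$ and put $\sigma=\sigma_s$. We treat two cases together.

- **Case G:** the schedule is arbitrary. Set $\nu=1$, $\kappa=1/N$ and $c_e=0$.
- **Case C:** $\beta_t\equiv\beta$, $T\le4s$ and $\sigma\le\epsilon$. Set $\nu=\max\{1,N\sigma/(4d\epsilon)\}$, $\kappa=1/2$ and $c_e=\alpha_e$.

Define $c_t=\alpha_t/N+\beta_{t+1}c_{t+1}$ for $a\le t<e$. Backward induction gives $\kappa\alpha_t\le c_t\le\alpha_t$ for these $t$. In Case C, the lower bound comes from $c_t\ge\alpha_e$. Let
$$H_t=\frac1N\,\mathrm{diag}(\max\{v_t,\nu\}),\qquad E_t=H_{t+1}-H_t\succeq0,\qquad b_t=\beta_tc_tm_{t-1},$$
$$\Phi_t(y)=\tfrac12\|x_t-y\|_{H_t}^2+\langle b_t,x_t-y\rangle .$$
We have $(\nu/N)I\preceq H_t\preceq I$. Since $\sum_im_{t-1,i}^2/v_{t-1,i}\le N$, we also have, for $a\le t\le e$,
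$$\max\{\|b_t\|_1,\ \|b_t\|_{H_e^{-1}}\}\le Nc_t\le\sigma.\tag{2}$$

**Lemma 5.** *For $a\le p\le q\le e$ and $y\in\mathbf Q$,*
$$\sum_{t=p}^{q-1}c_t\big(\langle u_t,y-x_t\rangle-2\sigma\big)\le\Phi_p(y)-\Phi_q(y)+\frac12\sum_{t=p}^{q-1}\|x_{t+1}-y\|_{E_t}^2.\tag{3}$$

*Proof.* The definitions give $c_tu_t=c_tm_t-b_t$ and $c_tm_t=\alpha_tm_t/N+b_{t+1}$. Hence
$$c_t\langle u_t,y-x_t\rangle=\frac{\alpha_t}N\langle m_t,y-x_{t+1}\rangle+\langle b_t,x_t-y\rangle-\langle b_{t+1},x_{t+1}-y\rangle+c_t\langle m_t,x_{t+1}-x_t\rangle .$$
The last term is at most $c_t\sigma$. In each coordinate, clipping gives
$$\alpha_tm_{t,i}(y_i-x_{t+1,i})\le v_{t,i}(x_{t+1,i}-x_{t,i})(y_i-x_{t+1,i}).$$
Sum over $i$, divide by $N$, and replace $v_t$ by $\max\{v_t,\nu\}$. The replacement changes nothing if $\nu=1$. Otherwise it costs at most $2d\epsilon\nu\alpha_t/N=\sigma\alpha_t/2\le c_t\sigma$. Therefore
$$\frac{\alpha_t}N\langle m_t,y-x_{t+1}\rangle\le\tfrac12\|x_t-y\|_{H_t}^2-\tfrac12\|x_{t+1}-y\|_{H_t}^2+c_t\sigma .$$
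Summing over $t$ proves (3). ∎

Let $\delta_t=\log\det H_{t+1}-\log\det H_t$. Call the interval $[a,e]$ *calm* if $\sum_{t=a}^{e-1}\delta_t\le1/8$.

**Lemma 6.** *If $[a,e]$ is calm, then $J(x_a)-J(x_e)\le CM\sigma\,(d+\log(1/\kappa))$. In Case G, we also have $J(x_a)-J(x_e)\le CM\sigma\log2T$.*

*Proof.* Translate the problem so that $x_e=0$. Write $\|\cdot\|=\|\cdot\|_{H_e}$ and $\|\cdot\|_*=\|\cdot\|_{H_e^{-1}}$. The inequality $1-1/r\le\log r$ gives $E_t\preceq\delta_tH_e$. Thus $\frac78H_e\preceq H_t\preceq H_e$ on the interval.

*Step 1: two consequences of (3).* Suppose that $\|b_t\|_*\le\varsigma$ on $[p,q]$ and that $\sum_{t=p}^{q-1}c_t(2\sigma-\langle u_t,y-x_t\rangle)_+\le S$. Let $r=\|x_p-y\|$ and $R=\max_{p\le t\le q}\|x_t-y\|$. Applying (3) up to a time that attains $R$ gives
$$\tfrac7{16}R^2-\varsigma R\le\tfrac12r^2+\varsigma r+\tfrac1{16}R^2+S.$$
Using $\varsigma R\le R^2/8+2\varsigma^2$ and $\varsigma r\le(r^2+\varsigma^2)/2$, we get
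$$R^2\le4r^2+10\varsigma^2+4S.\tag{4}$$

When $q=e$, the terms of (3) that are quadratic in $y$ cancel. What remains is
$$\sum_{t=p}^{e-1}c_t\big(\langle u_t,y-x_t\rangle-2\sigma\big)\le\psi_p-\langle g_p,y\rangle,\tag{5}$$
where
$$g_p=H_px_p+b_p-b_e+\sum_{t=p}^{e-1}E_tx_{t+1},\qquad\psi_p=\tfrac12\|x_p\|_{H_p}^2+\langle b_p,x_p\rangle+\tfrac12\sum_{t=p}^{e-1}\|x_{t+1}\|_{E_t}^2 .$$

*Step 2: levels.* Let $h_t=(J(x_t)-J(x_e))/(M\sigma)$, so that $|h_{t+1}-h_t|\le\alpha_t/\sigma\le1$. Put $A=500$ and $K=\lfloor h_a/A\rfloor$. It suffices to bound $K$, and we may assume $K\ge2$.

For $1\le j\le K$, let $t_j$ be the last time in $[a,e]$ with $h_t\ge jA$. Then $h_{t_j}<jA+1$. Put $\tau_j=\sigma\sum_{t=t_j}^{e-1}c_t$. Since $\sum_{t=t_1}^{e-1}\alpha_t\ge A\sigma$, we have $\tau_j\ge\kappa A\sigma^2$.

We claim that $\|b_t\|_*^2\le2\tau_j$ on $[t_j,e]$. In Case C this follows from (2) and $\tau_j\ge\sigma^2$. In Case G, $c_{r+1}\ge c_r-\alpha_r/N\ge0$ gives $c_r^2-c_{r+1}^2\le2c_r\alpha_r/N$. Summing and using $c_e=0$ yields $N^2c_t^2\le2\tau_j$, and (2) proves the claim.

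By Assumption 1, $\langle u_t,x_{t_j}-x_t\rangle\ge0$ on $[t_j,e]$. So (4), with $p=t_j$, $q=e$ and $y=x_{t_j}$, gives $R^2\le28\tau_j$. As $x_e=0$,
$$\|x_t\|\le11\sqrt{\tau_j}\qquad(t_j\le t\le e).\tag{6}$$

*Step 3: separated scales.* Among the times $t\in[t_j,e]$ with $h_t\ge jA-2$, let $s_j$ maximize $\|x_t\|$. Put $\rho_j=\|x_{s_j}\|$. For $i>j$ we have $s_i<t_j\le s_j$, and Assumption 1 gives
$$\langle u_t,x_{s_i}-x_t\rangle\ge(A-3)\sigma\qquad(t_j\le t\le e).\tag{7}$$
By (6) and the claim, $\psi_{t_j}\le84\tau_j$ and $\|g_{t_j}\|_*\le16\sqrt{\tau_j}$. So (5), with $p=t_j$ and $y=x_{s_{j+1}}$, gives $495\tau_j\le84\tau_j+16\sqrt{\tau_j}\,\rho_{j+1}$. Consequently
$$\rho_{j+1}\ge25\sqrt{\tau_j}\ge2\rho_j.\tag{8}$$

In Case G, $\tau_K\le\sigma^2T/N$ and $\tau_1\ge\sigma^2/N$. Hence $2^{K-2}\le\rho_K/\rho_2\le\sqrt T$, which proves the second assertion.

In both cases, (8) gives $\rho_j\ge2\sigma$ for $j\ge j_0:=2+\lceil\frac12\log_2(1/\kappa)\rceil$. We may assume $K\ge j_0$. From now on, level indices lie in $[j_0,K]$.

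*Step 4: approximate obtuseness.* We first sharpen (6) to
$$\|x_t\|\le6\rho_j\qquad(t_j\le t\le e).\tag{9}$$
Let $p$ be the last time in $[t_j,t]$ with $h_p\ge jA-2$, and let $y=x_{t_j}$. Then $\|x_p\|,\|y\|\le\rho_j$. The quantity $\langle u_r,y-x_r\rangle$ is nonnegative at $r=p$ and at least $2\sigma$ for $p<r\le t$. So (4) applies with $\varsigma=\sigma$ and $S=2\sigma^2$. It gives $\|x_t-y\|^2\le16\rho_j^2+18\sigma^2\le25\rho_j^2$, which proves (9).

It follows that $\psi_{s_j}\le(\frac12+\frac12+\frac{36}{16})\rho_j^2\le4\rho_j^2$. Put $w_j=x_{s_j}/\rho_j$, and define $\zeta_j$ by $g_{s_j}=\rho_j(H_{s_j}w_j+\zeta_j)$. Take $p=s_j$ and $y=x_{s_i}$ in (5). By (7) and (8),
$$\langle H_{s_j}w_j+\zeta_j,\ w_i\rangle\le4\rho_j/\rho_i\le4\cdot2^{j-i}\qquad(i>j).\tag{10}$$
The errors $\zeta_j$ are summable. Indeed, by (2), (8) and (9),
$$\sum_j\|\zeta_j\|_*\le\sum_j\frac{2\sigma}{\rho_j}+\sum_{t=a}^{e-1}\delta_t\sum_{j:\,s_j\le t}\frac{\|x_{t+1}\|}{\rho_j}\le2+\frac{12}8=\frac72.\tag{11}$$

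*Step 5: counting.* We use a norm recursion of the kind found in the perceptron mistake bound. Take $\theta_j\ge0$ with $\sum_j\theta_j^2\le1$. Let $W_j=\sum_{i\ge j}\theta_iw_i$ and $Z=\max_j\|W_j\|$. We have $\|W_K\|_{H_{s_K}}^2\le\theta_K^2$. For $j<K$, expanding the square and using (10) gives
$$\|W_j\|_{H_{s_j}}^2\le\|W_{j+1}\|_{H_{s_{j+1}}}^2+Z^2\sum_{t=s_{j+1}}^{s_j-1}\delta_t+\theta_j^2+8\sum_{i>j}2^{j-i}\theta_i\theta_j+2Z\|\zeta_j\|_* .$$
By Cauchy–Schwarz, $\sum_j\sum_{i>j}2^{j-i}\theta_i\theta_j\le1$. Sum the recursion down to an index that attains $Z$, and use (11). This gives $\frac78Z^2\le\frac18Z^2+9+7Z$, so $Z\le11$.

Splitting arbitrary real coefficients into positive and negative parts, we obtain $\|\sum_j\theta_jw_j\|^2\le242\sum_j\theta_j^2$. The Gram matrix of the unit vectors $w_j$ therefore has operator norm at most $242$. Its rank is at most $d$ and its trace is $K-j_0+1$. Hence $K-j_0+1\le242d$. ∎

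*Proof of Theorem 2.* Let $s\le t\le T$. Split the integers of $[t,T]$, from left to right, into maximal calm intervals. Each interval except the last, together with the step that follows it, increases $\log\det H$ by more than $1/8$. So there are at most $1+8d\log(N/\nu)$ intervals. Each connecting step lowers $J$ by at most $M\sigma$. Lemma 6 gives
$$J(x_t)-J(x_T)\le CM\sigma\big(d+\log(1/\kappa)\big)\big(1+d\log(N/\nu)\big).\tag{12}$$
In Case G, the factor $d+\log(1/\kappa)$ may be replaced by $\log2T$. Taking $t=s$ in that case proves the theorem. ∎

*Proof of Theorem 3.* We always have $J^*-J(x_T)\le2M\epsilon$. With $s=\lceil T/2\rceil$, this settles the cases $\beta=1$, $T=1$ and $\sigma_s>\epsilon$.

Otherwise, use Case G for (a) and Case C for (b). Apply (3) with $a=p=s$, $e=q=T$ and $y=x^*$. By (2), its right side is at most $2\epsilon^2\,\mathrm{tr}H_T+4\epsilon\sigma\le6d\epsilon^2$. Also, $\sum_{t=s}^{T-1}c_t\ge\kappa\gamma\sqrt T/3$. By Assumption 1, some $t\in[s,T)$ therefore satisfies
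$$J^*-J(x_t)\le M\Big(2\sigma+\frac{18d\epsilon^2}{\kappa\gamma\sqrt T}\Big).$$
Note that $\sigma_T\le\sigma\le\sqrt2\,\sigma_T$. Adding the bound of Theorem 2 proves (a). In Case C we have $N/\nu\le4d\min\{N,\epsilon/\sigma_T\}$, so adding (12) proves (b). ∎

*Proof of the last two comments in Section 3.* The quasi-concave case follows a standard argument, as in [9]. Let $r=(J(y)-J(x))/M\in(0,2\epsilon]$ and $y'=y-r\,\mathrm{sign}(u(x))\in3\mathbf Q$. Then $J(y')\ge J(x)$, so quasi-concavity gives $\langle u(x),y'-x\rangle\ge0$. This says $\langle u(x),y-x\rangle\ge r$.

Now suppose $\|\nabla J(x)-\nabla J(y)\|_1\le L\|x-y\|_\infty^\mu$, and let $\Delta=J^*-J(x)>0$. Since $x^*$ is a global maximizer, a step of length $r$ along $\mathrm{sign}(\nabla J(x))$ shows that $r\|\nabla J(x)\|_1\le\Delta+Lr^{1+\mu}$. Take $r=(\Delta/L)^{1/(1+\mu)}$. It follows that the quasi-concave function $\tilde J=-(J^*-J)^{1/(1+\mu)}$ is $2L^{1/(1+\mu)}$-Lipschitz. At non-optimal points it has the same normalized gradient as $J$. So $\tilde J$ satisfies Assumption 1 with the same map $u$, and Theorem 3(a) applied to $\tilde J$ gives the rate. ∎

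## 6. Worst-Case Examples

We work under the hypotheses of Theorem 4 and write $\alpha=\alpha_T$ and $\sigma=N\alpha$. Then $T\ge256$, $16\le\epsilon/\alpha\le T/16$, and $\alpha\le\alpha_t\le2\alpha$ for $T/2\le t\le T$. Auxiliary symbols are local to this section.

### 6.1. Controlling the Normalization

Let $F:\mathbb R^k\to\mathbb R$ be convex. A *controlled run* is a sequence $z_1,\dots,z_T$ generated by (1) in $[-\epsilon,\epsilon]^k$ from inputs $u_t=-\lambda_t\xi_t$ with $\xi_t\in\partial F(z_t)$. We require an integer $t_0\in[T/2,T]$ such that:

- for $t<t_0$, we have $\lambda_t=1/2$ and $\xi_t=\xi_1$, where $\|\xi_1\|_1\le1/2$;
- for $t_0\le t\le T$, we have $\lambda_t\ge1$ and $\|u_t\|_1\le1/2$.

**Lemma 7.** *Given a controlled run and $d\ge k+2$, there is a concave $J\in C^\infty(\mathbb R^d)$ with $\|\nabla J\|_1\le M$ on which Algorithm 1 satisfies*
$$J^*-J(x_T)\ge\frac M4\max_{t_0\le t\le T}\big(F(z_T)-F(z_t)\big).$$

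*Proof.* We may assume that $d=k+2$ and that the maximum is positive. Choose small numbers $\eta_1=\dots=\eta_{t_0-1}>\eta_{t_0}>\dots>\eta_T>0$, and put
$$\pi_t=1/\lambda_t-\|\xi_t\|_1-\eta_t,\qquad g_t=(-\xi_t,\pi_t,\eta_t).$$
For small $\eta_1$, we have $\pi_1>1$, and $0<\pi_t<1$ for $t\ge t_0$. Thus $\|g_t\|_1=1/\lambda_t\le2$.

Feed $\lambda_tg_t$ into (1), and call the iterates $x_t=(z_t,p_t,q_t)$. Before $t_0$, the coordinate $p$ receives a constant input above $1/2$. It therefore advances by at least $\alpha/2$ per step until it is clipped. Its inputs remain positive, so $p_t=\epsilon$ for all $t\ge t_0$. The coordinate $q$ increases strictly, and it stays below $\epsilon$ when $\eta_1$ is small.

Let $\phi$ be concave and piecewise linear, with slope $\eta_t$ near each $q_t$. Then $g_t$ is a supergradient at $x_t$ of
$$J_0(z,p,q)=-F(z)+\pi_1\min\{p-\epsilon,0\}+\phi(q).$$
Let $\ell_t(x)=J_0(x_t)+\langle g_t,x-x_t\rangle$. If $\eta_r=\eta_t$, then $\ell_r=\ell_t$. Otherwise the term $\phi$ forces $\ell_r(x_t)>\ell_t(x_t)$. Hence $\min_r\ell_r$ equals $\ell_t$ near $x_t$.

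Convolve this minimum with a symmetric mollifier of small support, and multiply by $M/2$. The result $J$ is smooth and concave, with $\|\nabla J\|_1\le M$. Its normalized gradient at $x_t$ is $\lambda_tg_t$, so Algorithm 1 produces the points $x_t$. For $t\ge t_0$,
$$J(x_t)-J(x_T)\ge\tfrac M2\big(F(z_T)-F(z_t)-\eta_1\epsilon\big).$$
Taking $\eta_1$ small finishes the proof. ∎

### 6.2. Overshooting and Slow Progress

We say that an error is *attained* if some $J$ as in Theorem 4 has at least that error at time $T$.

**Lemma 8.** *The error $M\min\{\sigma,\epsilon\}/C$ is attained, also when $\beta=1$.*

*Proof.* Let $n=\lceil\min\{N/2,\epsilon/(16\alpha)\}\rceil$. Then $n\le\epsilon/(8\alpha)\le T/128$, and $\beta^r\ge1/2$ for $0\le r<n$. Put $t_1=T-n$ and $t_0=t_1-n+1$. In dimension one, use the input $\eta/2$ before $t_0$, the input $1/2$ on $[t_0,t_1]$, and the input $-1/16$ afterwards. Here $\eta>0$ is small.

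We have $m_{t_1}\ge n/4$, and $v_t\le n$ throughout. For $t_1\le t<T$, we have $m_t\ge n/8-n/16$. Thus $z_t$ is increasing and $z_T-z_{t_1}\ge n\alpha/16$. No clipping occurs, since $z_T\le4n\alpha+O(\eta)<\epsilon$.

This is a controlled run for $F(z)=\max\{\eta(z_{t_1}-z),(z-z_{t_1})/16\}$, and $F(z_T)-F(z_{t_1})\ge n\alpha/256$. Apply Lemma 7. ∎

**Lemma 9.** *If $\gamma\sqrt N\le\epsilon/16$, then the error $M\epsilon^2/(128\gamma\sqrt T)$ is attained.*

*Proof.* Let $n=\lceil N\rceil<T$ and $\eta=\epsilon/(64\gamma\sqrt T)$. Take $J(z,p)=M(\varphi(z)+p/2)$. Here $\varphi$ is smooth and concave, with slope $1/2$ up to the $n$-th iterate of $z$ and slope $\eta$ from the $(n+1)$-th on.

In the coordinate $z$, we have $m_n=N(1-\beta^n)/2\ge N/4$, and later inputs lie in $(0,2\eta]$. So $0<m_t/v_t\le\beta^{t-n}+8\eta$ for $t>n$. Hence
$$z_T\le2\gamma\sqrt n+\gamma N/\sqrt n+16\eta\gamma\sqrt T\le\epsilon/2.$$
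The error is at least $M\eta\epsilon/2$. ∎

### 6.3. The Logarithmic Factor

**Lemma 10.** *If $X=\min\{N,\epsilon/\sigma\}\ge10^{96}$, then the error $M\sigma(\log X)/C$ is attained.*

*Proof.* We build a controlled run in $\mathbb R^3$. The third coordinate bounces back and forth, and each bounce pushes one of the first two coordinates up and the other down. The downward push has little effect, because that coordinate's step-size has just been reduced. The two coordinates then exchange roles, and each exchange increases $F$ by a constant multiple of $\sigma$.

*Parameters.* Put $h=10^{-2}$, $\theta=10^{-4}$, $c=10^{-6}$ and $B=10^8$. Let $K\ge4$ be the largest integer with $B^{2K+4}\le X$. Define
$$\delta=B^{-K-2},\quad n=\lfloor N/1000\rfloor,\quad U=n/16,\quad V_k=N\delta B^{k-1},\quad L_k=V_k/\delta^2 .$$
Then $\delta^{-2}\le X$, $1\le V_1\le V_{K+2}=N/B\le U$ and $U\ge2cN$. Also $L_K\le N\delta^{-2}\le\epsilon/\alpha\le T/16$. Set $t_0=T-\lfloor\theta L_K/4\rfloor$.

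For $z=(z^1,z^2,z^3)$, use the coordinates $y_l=\delta z^l/\sigma$ for $l=1,2$, and $w=z^3/\sigma$. From time $t_0$ on, one step moves $y_l$ by at most $2\delta/N$ and $w$ by at most $2/N$. Below, subscripts on $m$, $v$ and $u$ denote coordinates.

With $\omega=(V_1,V_2,U)$ and a small $\eta>0$, define
$$F=c\sigma\max\{f_0,y_1,y_2,f_1,f_2\},$$
$$f_0=\theta/3-\eta\langle\omega,z\rangle,\qquad f_i=2y_{3-i}-y_i+i|w|-i^2h\quad(i=1,2).$$
For small $\eta$, we have $\theta/4\le f_0\le\theta/2$ on the box. Moreover, every subgradient of $F$ is bounded coordinate-wise in absolute value by $(2c\delta,2c\delta,2c)$.

*The run.* A *pulse* consists of $n$ steps with the same subgradient and the same multiplier $\lambda$. It changes $m$ into $\beta^nm+n'u$, where $n'=\sum_{r<n}\beta^r\in[n/2,n]$. Each coordinate of $m$ moves monotonically during a pulse. From time $t_0$ on, steps outside pulses use $\lambda=1$ and any subgradient.

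Before $t_0$, use $f_0$ with $\lambda=1/2$. At $t_0$, apply a pulse on $f_0$ that ends with $m=v=\omega$. Its input has $\ell_1$-norm at most $3U/n'\le1/2$. For small $\eta$, its multiplier exceeds one, and up to its end we have $|y_l|\le\delta$ and $|w|\le h/2$. So $f_0$ is indeed the maximal piece during this time.

Phases $k=1,\dots,K$ follow, and the run is stopped at time $T$. In phase $k$, let $i=1$ if $k$ is odd and $i=2$ otherwise, and let $o=3-i$. We use two kinds of pulses.

- A *bounce* starts when $w$ reaches or passes the target $2ih\,\mathrm{sign}(m_3)$. It is a pulse on $f_i$ that ends with $m_3=-U\,\mathrm{sign}(w)$.
- Once $y_i$ has reached $k\theta$, we complete the current or next bounce and wait until $w$ reaches or passes $0$. Then we apply a *reset*, which is a pulse on the piece $y_i$ ending with $m_i=-V_{k+2}$. This ends the phase.

We show by induction on time that each phase $k$ starts with
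$$(v_i,v_o,v_3)=(V_k,V_{k+1},U),\quad(k-\tfrac52)\theta\le y_i\le(k-\tfrac12)\theta,\quad|y_o-(k-1)\theta|\le3\delta,\tag{13}$$
and that throughout the phase
$$|y_o-(k-1)\theta|\le\theta/10,\qquad|y_1-y_2|\le2\theta.\tag{14}$$
Condition (13) holds for $k=1$. We ignore clipping for now and check at the end that it never occurs.

*Motion of $w$.* After the initial pulse or a bounce, $|m_3|=U$. Until the next bounce, $|u_3|\le2c\le U/N$, so $|m_3|\le U$. During the first $N/4$ of these steps, $m_3$ keeps its sign and $|m_3|\ge3U/4-cN/2\ge U/2$. Thus $w$ moves by at least $1/(2N)$ per step. The next target is at distance at most $9h$, so it is reached within $N/4$ steps. During a bounce or a reset, $w$ stays within $2(n+1)/N\le h/2$ of the value that triggered it.

*Bounces are admissible.* By (14), the parts of $y_1,y_2,f_1,f_2$ that depend on $y$ differ by at most $6\theta$, and none is below $f_0-6\theta$. When $\big||w|-2ih\big|\le h/2$, the remaining part $i|w|-i^2h$ of $f_i$ exceeds that of every other piece by at least $h/2>6\theta$. So $f_i$ is maximal.

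The required input has size $|u_3|=\lambda ci=(U+\beta^n|m_3|)/n'\in[1/16,1/4]$, where $m_3$ is the value before the pulse. Hence
$$\lambda\ge1,\qquad\delta/32\le u_i\le\delta/4,\qquad|u_o|\le\delta/2,\qquad\|u\|_1\le1/2.$$
A bounce leaves $v_3=U$ unchanged. At every step of a phase outside its reset, $|u_l|\le\delta/2\le v_l/N$ for $l=1,2$. So $v_1$ and $v_2$ change only during resets.

*Resets are admissible.* The phase ends at most $N/2+2n\le N$ steps after $y_i$ reaches $k\theta$. So $y_i\ge k\theta-2\delta$ during the reset. Together with (14) and $|w|\le h/2$, this makes $y_i$ the maximal piece.

The only nonzero input is $u_i=-\lambda c\delta$. Since $|m_i|\le V_k$ before the pulse, its required size lies in $[V_{k+2}/(2n),\,4V_{k+2}/n]\subset[\delta,1/2]$. Thus $\lambda\ge1$. The reset sets $v_i=V_{k+2}$ and leaves $v_o$ and $v_3$ unchanged.

*Motion of $y$.* Before the reset, split $m$ into the decaying momentum inherited at the start of the phase and the part $\tilde m$ generated during the phase. The inherited part moves each $y_l$ by at most $2\delta$ in total. We have $|\tilde m_l|\le N\delta/2$. So in one step, $\tilde m$ moves $y_i$ by at most $1/L_k$ and $y_o$ by at most $1/(BL_k)$.

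After the first $N$ steps of the phase, the latest $N/2$ steps always contain a complete bounce. Its inputs carry weights at least $1/2$, so
$$\tilde m_i\ge\frac{n\delta}{64}-2c\delta N\ge cN\delta .$$
From then on, $\tilde m$ raises $y_i$ by at least $c/L_k$ per step. Since $N/L_k\le\delta$, the displacements after $\ell$ steps of the phase satisfy
$$\frac{c\ell}{L_k}-4\delta\le\Delta y_i\le\frac\ell{L_k}+2\delta,\qquad|\Delta y_o|\le\frac\ell{BL_k}+2\delta .$$

By (13), $y_i$ first reaches $k\theta$ after more than $\theta L_k/4$ and at most $3\theta L_k/c$ steps. Until then, $|\Delta y_o|\le0.03\theta+2\delta$. The remaining steps of the phase move each $y_l$ by at most $2\delta$. Throughout the phase we therefore have
$$(k-\tfrac52)\theta-4\delta\le y_i\le k\theta+3\delta,\qquad|y_o-(k-1)\theta|\le0.03\theta+7\delta,$$
and the phase ends with $|y_i-k\theta|\le3\delta$. This proves (14), and it proves (13) for phase $k+1$.

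*The value at time $T$.* The initial pulse and the first $K-1$ phases take at most
$$n+\sum_{k<K}(300L_k+N)\le400L_{K-1}=0.04\,\theta L_K<T-t_0$$
steps. Phase $K$ needs more than $\theta L_K/4\ge T-t_0$ steps. So time $T$ falls in phase $K$.

Along the run, $|z^l|\le\sigma(K+1)\theta/\delta<\sigma\delta^{-2}\le\epsilon$ for $l=1,2$, and $|z^3|\le5h\sigma<\epsilon$. Hence no clipping occurs. By (14),
$$F(z_T)-F(z_{t_0})\ge c\sigma(y_o-\theta/2)\ge c\theta\sigma(K-2)\ge\sigma(\log X)/C .$$
Lemma 7, applied in $\mathbb R^3$, completes the proof. ∎

*Proof of Theorem 4.* If $\sigma\ge\epsilon$, which includes $\beta=1$, then Lemma 8 suffices. Let $\sigma<\epsilon$, and let $X=\min\{N,\epsilon/\sigma\}$. It is enough to attain each of $M\epsilon^2/(\gamma\sqrt T)$ and $M\sigma\log(2+X)$ up to an absolute constant.

For the first, use Lemma 9 if $\gamma\sqrt N\le\epsilon/16$. Otherwise $\epsilon^2/(\gamma\sqrt T)\le256\sigma$, and Lemma 8 applies. For the second, use Lemma 10 if $X\ge10^{96}$, and Lemma 8 otherwise. ∎
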